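# Sharp iteration bounds for the minimization method for symmetric eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization method studied by Galligani, Ruggiero and Zanni seeks an eigenpair of a symmetric matrix $A$ of order $n$ by minimizing $\|(A-\rho I)x\|$ alternately in $\rho$ and in $x$, subject to $d^Tx=1$. Their convergence theorem is asymptotic. We prove bounds that hold from the first iteration, in exact arithmetic, with no assumption on the separation of the eigenvalues.

Let $\|d\|=1$, let $m$ be the number of distinct eigenvalues represented in $d$, and let $r_0$ be the residual after the first minimization in $x$. From every start, the shifts travel a total distance of at most $15r_0$. Only $O(m\log(1+r_0/(m\varepsilon)))$ steps have length at least $\varepsilon$, and this order is optimal. For a uniformly random unit vector $d$, the count is $O(n^{1/3}\log^2(2+r_0/\varepsilon))$ with high probability, simultaneously for all starts, and the exponent $1/3$ is optimal for such a statement. Finally, among the initial shifts between the extreme eigenvalues represented in $d$, the fraction whose first $N$ iterates keep a prescribed relative distance from the spectrum is $O(4^{-N/2^{m-2}})$, uniformly in $A$ and $d$. This rate is attained for every $m\ge2$.

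**Keywords:** symmetric eigenproblem, minimization method, LSE problem, global convergence, iteration complexity.

## 1 Introduction

A single eigenpair of a large real symmetric matrix,
$$Ax=\lambda x,$$
is often computed by solving a sequence of shifted linear systems. The local order of such an iteration describes its last few steps. Its cost also depends on how many steps come before them, and its result depends on how far the shift moves in the meantime.

The global behaviour of Rayleigh quotient iteration was analysed by Parlett and Kahan (see [11]) and by Batterson and Smillie [3]. Bounds logarithmic in the accuracy are available for the tridiagonal QL algorithm with Wilkinson's shift [7] and for a specially designed shifted inverse iteration [2].

The Minimization Method (MM) of [6] works differently: it keeps a constraint vector $d$ fixed and solves an equality-constrained least squares (LSE) problem at each step. The main theorem of [6], which collects propositions credited there to Di Lena, Peluso and Piazza, asserts convergence to an eigenpair. The same paper shows that the order is four. The theorem bounds neither the number of iterations nor the distance from the initial shift to the limit.

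General optimization theory does not supply sharp bounds of this kind. The MM is a majorization–minimization scheme, and its shifts follow a one-dimensional mean shift iteration with a singular kernel. Convergence of such schemes, under regularity assumptions, is studied in [1], [4], [12]. The path lengths and rates obtained from the Łojasiewicz inequality involve constants that depend on the individual problem. The usual sufficient decrease argument is uniform, but it gives only the bound $(r_0/\varepsilon)^2$ for the number of steps of length at least $\varepsilon$.

Two earlier ideas are related to our proofs. Lemma 2 starts from the capture property of majorization methods [8]. Du et al. [5] used a chain of saddle points to make randomly started gradient descent exponentially slow; our last example is similar in spirit, but uses a chain of critical points of the iteration map.

This paper gives a quantitative form of the theorem of [6] for the unchanged method. In the next section we bound the path of the shifts by an absolute multiple of the residual. In Section 3 we determine the worst-case number of steps longer than a tolerance, for arbitrary and for random $d$. In Section 4 we bound the measure of the slow starting shifts. Section 5 shows that imposing a minimum step length gives a guarantee for every start. The last section constructs the problems that prove sharpness. They also show that the MM does not share the dimension-free logarithmic bound of Wilkinson's shift.

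## 2 The minimization method and the length of its path

Rescaling $d$ does not affect the shifts, so we take $\|d\|=1$. The MM is the following scheme.

1. Choose $x^{(0)}$ with $d^Tx^{(0)}=1$.
2. For $k=0,1,2,\dots$:
   - let $\rho_k$ minimize $\|(A-\rho I)x^{(k)}\|$, so that $\rho_k$ is the Rayleigh quotient of $x^{(k)}$;
   - let $x^{(k+1)}$ minimize $\|(A-\rho_kI)x\|$ subject to $d^Tx=1$, taking the solution of least norm if there are several.

Let $\Lambda=\{\lambda_1<\dots<\lambda_m\}$ be the set of eigenvalues whose eigenspaces are not orthogonal to $d$. Write $d=\sum_i\gamma_iu_i$ with corresponding unit eigenvectors $u_i$. The *weights* $w_i=\gamma_i^2$ are positive and have sum one. If $m=1$, then $x^{(1)}$ is an eigenvector, so we assume $m\ge2$. Put
$$L=\lambda_m-\lambda_1,\qquad \gamma=\min_i|\gamma_i|,\qquad \delta(\rho)=\operatorname{dist}(\rho,\Lambda),$$
$$M_j(\rho)=\sum_i\frac{w_i}{(\lambda_i-\rho)^j},\qquad f=M_2 .$$

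As in [6], the solution of the LSE problem and its residual norm are
$$x(\rho)=\frac1{f(\rho)}\sum_i\frac{\gamma_iu_i}{(\lambda_i-\rho)^2},\qquad r(\rho)=f(\rho)^{-1/2},$$
with $x(\lambda_i)=u_i/\gamma_i$ and $r(\lambda_i)=0$. In particular,
$$\|x(\rho)\|\ge1,\qquad \delta(\rho)\le r(\rho)\le\delta(\rho)/\gamma. \tag{1}$$
The shifts satisfy $\rho_{k+1}=\Psi(\rho_k)$, where
$$\Psi(\rho)=\frac1{M_4(\rho)}\sum_i\frac{w_i\lambda_i}{(\lambda_i-\rho)^4}=\rho+h(\rho),\qquad h=\frac{M_3}{M_4}. \tag{2}$$
The rational function $\Psi$ has no real poles, fixes each $\lambda_i$, and takes values in $[\lambda_1,\lambda_m]$.

We write $r_k,f_k,h_k$ for the values at $\rho_k$. Note that $r_0\le\|(A-\rho_0I)x^{(0)}\|$. Every $\rho_0\in[\lambda_1,\lambda_m]$ is the Rayleigh quotient of an admissible $x^{(0)}$, and for these shifts $r_0\le L$.

For $\rho\notin\Lambda$, let $\langle\cdot\rangle$ denote the average over $i$ with weights $w_i(\lambda_i-\rho)^{-4}/M_4$, and put
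$$v_i=\frac{\lambda_i-\Psi(\rho)}{\lambda_i-\rho}=1-\frac{h(\rho)}{\lambda_i-\rho}.$$
Differentiating the identity
$$\sum_iw_i\frac{\lambda_i-\Psi(\rho)}{(\lambda_i-\rho)^4}=0 \tag{3}$$
twice gives $\Psi'=4\langle v_i\rangle$ and $\Psi''=20\langle v_i/(\lambda_i-\rho)\rangle-8\Psi'\langle1/(\lambda_i-\rho)\rangle$. Therefore
$$\Psi'=4\langle v_i\rangle,\qquad h\Psi''=2(\Psi')^2-3\Psi'-20\langle v_i^2\rangle. \tag{4}$$

In each *gap* $(\lambda_i,\lambda_{i+1})$, the function $M_3$ increases from $-\infty$ to $+\infty$. Its zero $c_i$ is a fixed point of $\Psi$, which we call a *stagnation point*. By (4), $\Psi'(c_i)=4$, as recorded in [6]. A sequence of shifts can therefore converge to $c_i$ only by landing on it. This happens for a countable set of initial shifts, which must be excluded in the theorem of [6]. For example, $A=\operatorname{diag}(-1,1)$ and $d=x^{(0)}=(1,1)^T/\sqrt2$ give $\rho_k=0$ for all $k$.

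Our first result needs no exclusion.

**Theorem 1.** *For every symmetric $A$, every unit vector $d$ and every start,*
$$\sum_{j\ge k}|\rho_{j+1}-\rho_j|\le15\,r_k\qquad(k\ge0).$$
*In particular, the shifts have a limit $\rho^*$, and $|\rho^*-\rho_k|\le15r_k$. The limit is an eigenvalue unless some shift equals a stagnation point.*

The proof requires some terminology and three lemmas. The points $\lambda_i$ and $c_i$ divide the line into $2m$ open intervals, called *half-gaps*; two of them are unbounded. Each half-gap has exactly one endpoint in $\Lambda$, its *target*. On a half-gap, $h$ points towards the target. Since $f'=2M_3$, the residual $r$ strictly decreases in that direction.

Step $k$ goes from $\rho_k$ to $\rho_{k+1}$. We distinguish the following kinds of step.

- A step starting in a half-gap is *inner* if it ends in the same half-gap. Otherwise it reaches or passes the target, and is a *jump*.
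- A jump is *repeated* if an earlier jump started in the same half-gap. Otherwise it is a *first* jump.
- Step $k$ is a *reversal* if $h_{k-1}h_k<0$.

Replacing $A$ by $-A$ exchanges left and right, so it suffices to treat one direction.

**Lemma 1.** *Let $H$ be a half-gap whose target $\lambda$ is its right endpoint.*

*(a) For $a\le\rho$ in $H$,*
$$\Psi'(\rho)\ge4\,\frac{\lambda-\Psi(\rho)}{\lambda-\rho},\qquad \frac{\lambda-\Psi(\rho)}{\lambda-a}\le\Big(\frac{\lambda-\rho}{\lambda-a}\Big)^4. \tag{5}$$
*If the step from $a$ is a jump, so is the step from $\rho$.*

*(b) If $H$ is bounded, $\Psi$ has a unique maximum point on $\overline H$. In $H$, the derivative $\Psi'$ is positive to the left of this point and negative to its right.*

*Proof.* The smallest $v_i$ is the one with $\lambda_i=\lambda$, so (4) gives the first inequality. That inequality says that $(\lambda-\Psi(\rho))/(\lambda-\rho)^4$ is nonincreasing on $H$. This proves the assertion about jumps and, since $\Psi(a)\ge a$, the second inequality.

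For (b), we have $\Psi'=4$ at the left endpoint. Since $m\ge2$, we have $\langle v_i^2\rangle>0$, so (4) gives $\Psi''<0$ at every zero of $\Psi'$ in $H$. Hence there is at most one such zero. ∎

Thus fourth-order reduction, in the form (5), holds at every inner step, however far the shift is from its target.

**Lemma 2.** *(a) Let $h_k\ne0$. Then $r_{k+1}<r_k$ and $|h_k|\le r_k$. The closed segment from $\rho_k$ to $\rho_k+2h_k$ contains no earlier shift. All later shifts lie strictly on the side of $\rho_k$ to which $h_k$ points.*

*(b) If step $k$ is a reversal, all later shifts lie between $\rho_{k-1}$ and $\rho_k$. From the $i$-th reversal on, all steps have length at most $2^{-i}r_0$.*

*(c) At most one half of each gap is visited. The inner steps in a half-gap are consecutive and precede all jumps from it. Every repeated jump is a reversal.*

*Proof.* Using $x=x(\rho_k)$ as a trial vector gives
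$$r(\rho_k+t)^2\le\|(A-(\rho_k+t)I)x\|^2=r_k^2-t(2h_k-t)\|x\|^2 .$$
Thus $r_{k+1}^2\le r_k^2-h_k^2$, and $r\le r_k$ on the segment in (a). Earlier shifts have strictly larger residuals, so they are not on this segment. In particular, no later step can reach or cross $\rho_k$. This proves (a).

If step $k$ is a reversal, (a) confines the later shifts as stated. For $l\ge k$ it also confines the segment from $\rho_l$ to $\rho_l+2h_l$ to the same interval. Hence $|h_l|\le|h_{k-1}|/2$, and (b) follows by induction.

Steps in the two halves of a gap point away from each other, so (a) gives the first assertion of (c). Successive shifts in one half-gap approach its target monotonically, so Lemma 1(a) gives the second.

Finally, let step $k$ be a repeated jump from $H$, with target $\lambda$ on the right. Let $j<k$ be the previous index with $\rho_j\in H$. Step $j$ is a jump, and $\rho_{j+1},\dots,\rho_{k-1}$ lie outside $H$ and to the right of $\rho_j$. Thus $\rho_{k-1}\ge\lambda>\rho_k$, and step $k$ is a reversal. ∎

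**Lemma 3.** *Suppose $\rho_k,\rho_{k+1}\notin\Lambda$. Let $B$ be the set of indices $i$ with $\lambda_i$ between these two shifts. Then*
$$f_{k+1}-f_k\ge3\sum_{i\in B}\frac{w_i}{(\lambda_i-\rho_k)^2},\qquad f_{k+1}-f_k\ge\frac34\sum_{i\in B}\frac{w_i}{(\lambda_i-\rho_{k+1})^2}. \tag{6}$$

*Proof.* Put $a_i=\lambda_i-\rho_k$ and $b_i=a_i-h_k$. By (3), $f_{k+1}-f_k=\sum_iw_iK_i$, where
$$K_i=\frac1{b_i^2}-\frac1{a_i^2}-\frac{2h_kb_i}{a_i^4}=\frac{h_k^2\,\big(b_i^2+(a_i+b_i)^2\big)}{a_i^4b_i^2}\ge0 .$$
For $i\in B$ write $a_i=th_k$ with $0<t<1$, and put $P(t)=5t^2-6t+2\ge1/5$. Then
$$a_i^2K_i=\frac{P(t)}{t^2(1-t)^2}\ge\frac{16}5,\qquad b_i^2K_i=\frac{P(t)}{t^4}\ge\frac{125}{128}.$$
The last minimum is attained at $t=4/5$. These bounds imply (6). ∎

*Proof of Theorem 1.* It suffices to take $k=0$. Consider first a monotone initial segment $\rho_0<\dots<\rho_T$, and divide it into consecutive blocks as follows.

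If a block starts at index $i$, put $D=\frac32r_i$. Let $j$ be the first index with $\rho_j\ge\rho_i+D$, and let $l$ be the first with $\rho_l\ge\rho_j+D$. The block ends at $l$, or at $T$ if the segment ends sooner. By Lemma 2(a), its length is at most $2D+2r_i=5r_i$.

For a block other than the last, split the sum defining $f_j$ into three parts.

- An eigenvalue in $(\rho_i,\rho_j)$ is at least as far from $\rho_j$ as from the end of the step that crossed it. By the second inequality in (6), these eigenvalues contribute at most $\frac43(f_j-f_i)$.
- An eigenvalue in $(\rho_j,\rho_l)$ is at least as far from $\rho_j$ as from the start of the step that crosses it. By the first inequality in (6), these contribute at most $\frac13(f_l-f_j)$.
- The remaining eigenvalues contribute at most $D^{-2}=\frac49f_i$.

Hence
$$f_j\le\tfrac43(f_j-f_i)+\tfrac13(f_l-f_j)+\tfrac49f_i,$$
that is, $f_l\ge\frac83f_i$. Summing over the blocks gives
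$$\rho_T-\rho_0\le\frac{5r_0}{1-\sqrt{3/8}}<13r_0 .$$

By Lemma 2(b), the monotone run beginning with the $i$-th reversal lies within the preceding step, whose length is at most $2^{1-i}r_0$. These runs contribute at most $2r_0$ in total. The shifts therefore converge to a fixed point of $\Psi$, and the last assertion follows from $\Psi'(c_i)=4$. ∎

## 3 The number of iterations

Fix $\varepsilon>0$. Call step $k$ *long* if $|h_k|\ge\varepsilon$, and let $N_\varepsilon$ be the total number of long steps. The stopping test $|\rho_{k+1}-\rho_k|<\varepsilon$ is met for some $k\le N_\varepsilon$. Put $X=r_0/\varepsilon$.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) For every symmetric $A$, every unit vector $d$, every start and every $\varepsilon>0$,*
$$N_\varepsilon\le C\,m\log(1+X/m).$$

*(b) Fix a symmetric $A$ of order $n$, and let $d$ be uniformly distributed on the unit sphere. With probability at least $1-2e^{-n^{1/3}}$, simultaneously for all starts and all $\varepsilon>0$,*
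$$N_\varepsilon\le C\,n^{1/3}\log^2(2+X).$$

*(c) For every $m\ge4$ and $X\ge12$, there are a matrix of order at most $m$, a unit vector $d$ and a start for which at least $c\,m\log(1+X/m)$ initial steps all have length at least $r_0/X>0$.*

*(d) For every large $n$ there is a matrix of order $n$ with the following property. For uniformly random $d$, with probability tending to one, some start (depending on $d$) and some $\varepsilon$ give $X\le n$ and $N_\varepsilon\ge c\,(n/\log n)^{1/3}$.*

Parts (c) and (d) are proved in Section 6. For (a) and (b) we may assume $X\ge1$, since otherwise no step is long.

*Proof of (a).* Let $H$ be a visited half-gap with target $\lambda$. Let $a$ be the first shift in $H$, and put $e_H=|\lambda-a|$. For shifts in $H$ define
$$\tau_k=\log\frac{e_H}{|\lambda-\rho_k|}.$$
By (5), $\tau_{k+1}\ge4\tau_k$ at each inner step.

If $k_1<k_2$ are long inner steps in $H$, then $\tau_{k_1+1}\ge\varepsilon/e_H$ and $\tau_{k_2}\le\log(e_H/\varepsilon)\le e_H/\varepsilon$. The inner steps are consecutive, so
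$$4^{k_2-k_1-1}\le(e_H/\varepsilon)^2.$$
There are thus at most $2+\log_2(e_H/\varepsilon)$ long inner steps in $H$ when $e_H\ge\varepsilon$, and none otherwise. In both cases their number is at most
$$3\log_2(1+e_H/\varepsilon). \tag{7}$$

By Lemma 2(a), and because $H$ contains no fixed point, the limit $\rho^*$ lies at or beyond $\lambda$. The path therefore covers the open interval between $a$ and $\lambda$. These intervals are disjoint for different $H$, so Theorem 1 gives $\sum_He_H\le15r_0$.

There are at most $2m$ first jumps. By Lemma 2(b),(c), at most $\log_2X$ repeated jumps are long. Summing (7) and using concavity, we obtain
$$N_\varepsilon\le2m+\log_2X+6m\log_2(1+8X/m).$$
This proves (a) for $X\ge m$. For $X\le m$, Theorem 1 gives
$$N_\varepsilon\le15X\le15m\log_2(1+X/m).\qquad∎$$

*Proof of (b).* Consider consecutive steps in one direction, all of whose endpoints satisfy $R/2<r\le R$ for some $R>0$. The jumps among them cross adjacent nonempty blocks $B_k$ of consecutive eigenvalues. By (6), the total weight of $B_k$ satisfies $w(B_k)\le h_k^2(f_{k+1}-f_k)$. Hölder's inequality and Theorem 1 give
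$$\sum_kw(B_k)^{1/3}\le(15R)^{2/3}(4/R^2)^{1/3}<10. \tag{8}$$
We show that, for random $d$, this limits the number of blocks.

Write $d=g/\|g\|$ with $g$ standard Gaussian. Almost surely $\Lambda$ is the whole spectrum. The variables $G_i=\|g\|^2w_i$ are independent chi-squared variables, each with at least one degree of freedom. For $\sigma>0$ put
$$Z(\sigma)=\sum_{l\ge1}\mathbb E\exp\big(-\sigma(\chi_l^2)^{1/3}\big).$$
The $l$-th term is at most $e^{-\sigma(l/2)^{1/3}}+\Pr(\chi^2_l\le l/2)$, and this probability is at most $e^{-l/16}$. So $Z$ is finite, and it tends to zero as $\sigma\to\infty$ by dominated convergence. Fix $\sigma$ with $Z(\sigma)\le e^{-2}$, and put $J=\lceil(4+20\sigma)n^{1/3}\rceil$.

Consider the event that some $J$ adjacent nonempty blocks $B_1,\dots,B_J$ satisfy
$$\sum_{j=1}^J\Big(\sum_{i\in B_j}G_i\Big)^{1/3}\le J/\sigma .$$
Apply the exponential Markov inequality and sum over the first eigenvalue and the $J$ block sizes. The event has probability at most
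$$ne^JZ(\sigma)^J\le ne^{-J}\le e^{-n^{1/3}}.$$
Also $\Pr(\|g\|^2>5n)\le e^{-n}$. Outside these two events, any $J$ adjacent blocks satisfy
$$\sum_jw(B_j)^{1/3}>\frac{J}{\sigma(5n)^{1/3}}>10.$$
Hence fewer than $J$ jumps occur in (8).

Now take any start and any $\varepsilon$. Assign to step $k$ the pair $(i,j)$, where $i$ counts the reversals among steps $0,\dots,k$ and $2^{-j-1}r_0<r_k\le2^{-j}r_0$. Both indices are nondecreasing in $k$. By Lemma 2, a long step has $i,j\le\log_2X$.

The steps up to the last long one therefore form at most $1+2\log_2X$ groups with constant $(i,j)$. After deletion of its last step, each group is of the kind considered in (8), so it contains at most $J$ jumps. These steps consequently start in at most $1+J(1+2\log_2X)$ half-gaps. Applying (7) with $e_H\le15r_0$ proves (b). ∎

## 4 The minimization method with a random initial shift

Short steps occur near stagnation points as well as near eigenvalues. We now count all steps, long or short, until the spectrum is approached.

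For $0<\varepsilon\le1/2$ define
$$S_N=\{\rho_0\in[\lambda_1,\lambda_m]:\ \delta(\rho_k)>\varepsilon L\ \text{ for }0\le k\le N\}.$$
Let $p$ be the number of gaps longer than $2\varepsilon L$, so that
$$p\le\min\{m-1,\ 1/(2\varepsilon)\}.$$
If $p=0$, then $S_N$ is empty, so we assume $p\ge1$. Lebesgue measure is denoted by $|\cdot|$.

**Theorem 3.** *(a) For every symmetric $A$, every unit vector $d$ and every $N\ge0$,*
$$\frac{|S_N|}{L}\le4^{\,18\log_2^2(1/\varepsilon)-N/2^{p-1}}\le4^{\,18\log_2^2(1/\varepsilon)-N/2^{m-2}}.$$

*(b) For every $m\ge2$ there are a matrix of order $m$, a unit vector $d$ and a constant $\kappa>0$ such that, for all sufficiently small $\varepsilon$ and all $N$,*
$$|S_N|\ge\kappa\,4^{-N/2^{m-2}}.$$

Part (a) gives an explicit bound for computing an eigenpair. Let $\rho_0$ be uniform in $[\lambda_1,\lambda_m]$ and let $0<\eta<1$. Apply (a) with $\gamma\varepsilon$ in place of $\varepsilon$, and use (1), the monotonicity of $r_k$ and Theorem 1. With probability at least $1-\eta$, the limit $\rho^*$ is an eigenvalue and
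$$\frac{\|(A-\rho_kI)x^{(k+1)}\|}{\|x^{(k+1)}\|}\le\varepsilon L,\qquad|\rho_k-\rho^*|\le15\varepsilon L$$
for every
$$k\ge2^{m-2}\Big(\log_4\frac1\eta+18\log_2^2\frac1{\gamma\varepsilon}\Big).$$
By (b), which is proved in Section 6, the coefficient of $\log_4(1/\eta)$ cannot be reduced.

The proof of (a) rests on the next lemma, which limits how strongly one step can concentrate a set of shifts. For the rest of this section we scale $A$ so that $L=1$.

**Lemma 4.** *Let $H$ be a bounded half-gap with target on the right, and let $V=\max_{\overline H}\Psi$. If $\rho\in H$ and $\delta(\Psi(\rho))>\varepsilon$, then*
$$|\Psi'(\rho)|\ge\varepsilon^2\sqrt{V-\Psi(\rho)} .$$

*Proof.* We may assume $y_0=\Psi(\rho)<V$. By Lemma 1(b), $\rho$ lies on one of at most two monotone branches of $\Psi$ in $H$, and the image of this branch contains $[y_0,V)$. On the branch, regard $Q=(\Psi')^2$ as a function of $y=\Psi$. Then $dQ/dy=2\Psi''$.

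For $y_0\le y<\min\{V,y_0+\varepsilon/2\}$, all $|v_i|$ are at least $\varepsilon/2$. Wherever also $Q\le\varepsilon^4$, formula (4) gives
$$h\Psi''\le2\varepsilon^4+3\varepsilon^2-5\varepsilon^2\le-\varepsilon^2 .$$
Since $0<h\le1$, it follows that $dQ/dy\le-2\varepsilon^2$ there.

Thus, if $Q(y_0)\le\varepsilon^4$, then $Q$ decreases at least at this rate throughout the interval. As $Q\ge0$, we obtain
$$Q(y_0)\ge\min\{2\varepsilon^2(V-y_0),\varepsilon^3\}\ge\varepsilon^4(V-y_0).$$
If $Q(y_0)>\varepsilon^4$, the conclusion follows from $V-y_0\le1$. ∎

*Proof of Theorem 3(a).* We discard the countably many shifts whose orbits meet a stagnation point. Put $U=S_0$, and call a step *steep* if $|\Psi'|\ge\varepsilon^3$ at its starting point. For measurable $S\subset U$ we have three estimates.

(i) The points of $U$ that make $t\ge0$ inner steps and then lie in $S$ have measure at most $\varepsilon^{-1}4^{-t}|S|$. Indeed, on these points $\Psi^t$ is injective and preserves half-gaps. By (5), its derivative is at least $4^t|\lambda-\rho_t|/|\lambda-\rho_0|\ge4^t\varepsilon$, where $\lambda$ is the target.

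(ii) The points of $U$ mapped into $S$ in one step have measure at most $\varepsilon^{-5}|S|^{1/2}$. Indeed, $U$ meets at most $4p\le2/\varepsilon$ monotone branches. By Lemma 4 or its mirror image, each contributes at most $\varepsilon^{-2}\int_0^{|S|}y^{-1/2}\,dy=2\varepsilon^{-2}|S|^{1/2}$.

(iii) The points of $U$ mapped into $S$ by one steep step have measure at most $4p\varepsilon^{-3}|S|\le\varepsilon^{-5}|S|$.

Next we describe the first $N$ steps from a point of $S_N$. Put $\ell=\log_2(1/\varepsilon)$ and $s=\lfloor\ell\rfloor$. The theorem is trivial for $N\le s$, so let $N>s$. Every jump among these steps has length greater than $2\varepsilon$. By Lemma 2(b),(c), at most $s$ of them are repeated.

Each repeated jump is steep. To see this, suppose that step $k$ is a repeated jump to the right from $H$, and let step $j$ be the previous jump from $H$. The earlier shift $\rho_{j+1}$ lies to the right of $\rho_k$. By Lemma 2(a),
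$$V\ge\rho_{j+1}>\rho_k+2h_k>\Psi(\rho_k)+2\varepsilon,$$
and Lemma 4 gives $|\Psi'(\rho_k)|\ge\varepsilon^3$.

By Lemma 2(c), there are at most $p$ first jumps, and every step after a $p$-th one is a repeated jump. Hence the first $N-s-1$ steps contain at most $p-1$ first jumps.

Call a string of steps a *passage* if it consists of zero or more inner steps followed by one arbitrary step. Let $b_{q,j}(N)$ be the measure of the points of $S_N$ whose first $N$ steps can be divided into

- at most $q$ passages and at most $j$ single steep steps, in any order, followed by
- a final, possibly empty, string of inner steps.

A repeated jump never directly follows an inner step. The preceding description therefore gives
$$|S_N|\le b_{p-1,s}(N-s-1). \tag{9}$$

Separating the first piece of the division and using (i)–(iii), we get for $N\ge1$
$$b_{q,j}(N)\le\varepsilon^{-1}4^{-N}+\varepsilon^{-5}b_{q,j-1}(N-1)+\varepsilon^{-6}\sum_{t=0}^{N-1}4^{-t}\,b_{q-1,j}(N-t-1)^{1/2},$$
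where terms with a negative subscript are omitted. With $D=9\varepsilon^{-6}$, we claim that
$$b_{q,j}(N)\le D^{j+2}\,4^{-N/2^q}.$$
This is clear for $N=0$. In the induction step, the three terms of the recursion are at most $1$, $4$ and $4$ times $\varepsilon^{-6}D^{j+1}4^{-N/2^q}$, respectively. For the third term we use $q\ge1$ and $\sum_{t\ge0}4^{-t}2^{t+1}=4$. This proves the claim.

Finally, (9) gives $|S_N|\le(4D)^{s+2}4^{-N/2^{p-1}}$. Since $4D\le4^{6\ell}$ and $s+2\le3\ell$, the result follows. ∎

## 5 Practical application of the bounds

The delays in Theorem 3(b) consist of very short steps near a stagnation point. They can be removed without additional linear solves by a minimum step length, a familiar device in the root finders of Dekker and Brent. If $|h(\rho_k)|<\varepsilon$, take instead a step of length $\varepsilon$ in the same direction, going right when $h(\rho_k)=0$.

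**Corollary.** *With this rule, from every start there is a first index $T$ with $\delta(\rho_T)\le2\varepsilon$. It satisfies*
$$T\le Cm\log\Big(1+\frac{r_0}{m\varepsilon}\Big).$$
*For a uniformly random unit vector $d$, with probability at least $1-2e^{-n^{1/3}}$, it satisfies $T\le Cn^{1/3}\log^2(2+r_0/\varepsilon)$ for all starts and all $\varepsilon>0$.*

*Proof.* Suppose $\delta(\rho_k)>2\varepsilon$ for all $k<T'$. Use the modified rule for the first $T'$ steps and the original rule afterwards. Regard a lengthened step from $c_i$ as starting in the half-gap to the right of $c_i$.

For a lengthened step, the doubled segment of Lemma 2(a) stays in one half-gap, and $r$ strictly decreases along it. The length of the step is less than $\delta(\rho_k)\le r_k$. Hence Lemma 2 remains valid. The step crosses no eigenvalue and increases $f$, so Lemma 3 remains valid. It is inner and ends closer to the target than $\Psi(\rho_k)$, so $\tau_{k+1}\ge4\tau_k$ also remains valid.

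The proofs of Theorem 1 and Theorem 2(a),(b) therefore apply to this sequence. Its first $T'$ steps are long, so $T'$ obeys the stated bounds. ∎

## 6 Extremal test problems

The map $\Psi$ is unchanged when all weights are multiplied by one constant. In this section the weights and the sums $M_j$ are left unnormalized, while $r_0$ always refers to the unit vector $d$.

### Test problem TP1: proof of Theorem 2(c),(d)

Let $p\ge3$ be an integer. Take the eigenvalues $1,\dots,p$ with positive weights at most one, and the eigenvalue $2p$ with weight $W\ge1000p^3$.

At $\rho=j+\frac12$, with $1\le j\le p-1$, put $Y=W/(2p-\rho)^3\ge125$. Since
$$\sum_{i\ge0}(i+\tfrac12)^{-3}<9,\qquad2\sum_{i\ge0}(i+\tfrac12)^{-4}<33,$$
we have
$$h(j+\tfrac12)\ge\frac{Y-9}{Y/3+33}>\frac32 .$$
Thus $c_j<j+\frac12$, and the image of $I_j=(c_j,j+\frac12)$ contains $(c_j,j+2]$. Moreover, every $y\in I_j$ has a preimage in $(c_j,y)$, because $\Psi(c_j)<y<\Psi(y)$.

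Fix an integer $t\ge0$ and choose preimages backwards from $p+\frac12$. We obtain an orbit that, for $j=1,\dots,p-1$ in turn, makes $t$ inner steps in $I_j$ and then a jump of length at least $1/2$. Its initial residual satisfies $0<r_0\le2p$.

For (c), take the first $p$ weights equal to one and $W=1000p^3$. On $\overline{I_j}$, the positive terms of $M_3$ have sum at most $1009$, and $M_4\ge16$. Hence $0\le h\le64$ there. The equation $M_3(c_j)=0$ gives $(c_j-j)^{-3}\le1009$, so $\delta\ge1/11$ on $\overline{I_j}$. By (4),
$$|\Psi'|\le4(1+h/\delta)<3000\quad\text{on }\overline{I_j}.$$
For each inner step of our orbit, therefore,
$$h_{k+1}=\Psi(\rho_{k+1})-\Psi(\rho_k)\le3000h_k.$$
The first $(p-1)(t+1)$ steps all have length at least
$$\tfrac12\,3000^{-t}\ge\frac{r_0}{4p\cdot3000^{t}} .$$

Given $m$ and $X$, choose
$$p=\min\{m-1,\lfloor X/4\rfloor\},\qquad t=\lfloor\log_{3000}(X/(4p))\rfloor .$$
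These steps then have length at least $r_0/X$. If $p=m-1$, then $t+1$ is at least a constant multiple of $\log(1+X/m)$. Otherwise $p-1$ is at least a constant multiple of $X$, and $X\ge m\log(1+X/m)$. This proves (c).

For (d), put $p=\lfloor(n/(8000\log n))^{1/3}\rfloor$. Let $1,\dots,p$ be simple eigenvalues, and let $2p$ have multiplicity $n-p$. With probability tending to one, the Gaussian weights of Section 3 satisfy $G_1,\dots,G_p\le4\log n$ and $G_{p+1}\ge n/2$. After division by $4\log n$ they meet the hypotheses above. Taking $t=0$ and $\varepsilon=1/2$ gives $N_\varepsilon\ge p-1$ and $X\le4p\le n$. ∎

### Test problem TP2: proof of Theorem 3(b)

We construct a map $\Psi$ with an orbit that passes through $m-2$ critical points and then lands on a stagnation point. For $m=2$, the stagnation point itself serves. Let $m\ge3$.

Begin with the eigenvalues $0,1,2$ and weights $1,1,\theta$. Denote the map by $\Psi_\theta$ and its stagnation points by $c_1(\theta),c_2(\theta)$, and put $V(\theta)=\max_{[0,1]}\Psi_\theta$. As $\theta\to0$, we have $V\to1$ and $c_2\to2$. As $\theta\to\infty$, we have $V\to2$ and $c_2\to1$.

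By continuity, there is an interval $[\theta_-,\theta_+]$ on which $(V-1)/(c_2-1)\ge1/2$, with values $1/2$ and $2$ at the respective endpoints. On this interval $V>1$. By Lemma 1(b), the maximum is attained at a unique point $\xi_0(\theta)\in(c_1,1)$, and $\Psi_\theta$ maps $[c_1,\xi_0]$ increasingly onto $[c_1,V]$. Let $\Phi_\theta$ be the inverse of this branch.

Put $q=m-3$. For parameters $s_1,\dots,s_q\in[-\sigma,\sigma]$ define
$$\xi_j=\Phi_\theta(\xi_{j-1}+s_j),\qquad1\le j\le q .$$
We have $c_1<\Phi_\theta(y)<y$ for $c_1<y<V$. By compactness, we can fix $\sigma>0$ so that the $\xi_j$ are defined and continuous, with
$$c_1<\xi_q<\dots<\xi_1<\xi_0,$$
on the whole box $\mathcal B=[\theta_-,\theta_+]\times[-\sigma,\sigma]^q$.

Add the eigenvalues $\xi_1,\dots,\xi_q$, each with weight $\omega>0$. Call the resulting map $\Psi$, and let $\tilde c$ be its stagnation point in $(1,2)$. For $j\ge1$, let $\Gamma_j$ be the closed gap with right endpoint $\xi_j$, and let $\Gamma_0$ be the closed gap with right endpoint $1$.

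Let $z_j$ be the maximum point of $\Psi$ on $\Gamma_j$. It is unique by Lemma 1(b), because $\Psi(\rho)<\rho$ on the left half of a gap. It therefore depends continuously on the parameters.

Now let $\omega\to0$. All limits below are uniform on the compact box $\mathcal B$. Outside any fixed neighbourhood of the new eigenvalues, $\Psi\to\Psi_\theta$ uniformly on $[0,1]$. Near a new eigenvalue $\xi_j$, formula (2) shows that $\Psi(\rho)$ is, up to $o(1)$, a convex combination of $\Psi_\theta(\rho)$ and the smaller number $\xi_j$. Hence
$$\Psi\le\Psi_\theta+o(1)\quad\text{on }[0,1].$$
For $0\le j\le q$, the function $\Psi_\theta$ attains its maximum on $\Gamma_j$ only at $\xi_j$. It follows that $\Psi(z_j)\to\Psi_\theta(\xi_j)$ and $z_j\to\xi_j$. Also $\tilde c\to c_2(\theta)$. Consequently,
$$F_0:=\Psi(z_0)-\tilde c\ \to\ V(\theta)-c_2(\theta),\qquad F_j:=\Psi(z_j)-z_{j-1}\ \to\ s_j\quad(1\le j\le q).$$

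The Poincaré–Miranda theorem [9] states that a continuous map from a box in $\mathbb R^{q+1}$ to $\mathbb R^{q+1}$ has a zero if each component is negative on the corresponding lower face and positive on the opposite face. For small $\omega$ it applies to $(F_0,\dots,F_q)$. At a zero we have the orbit
$$z_q\mapsto z_{q-1}\mapsto\dots\mapsto z_0\mapsto\tilde c .$$
No $z_j$ is an eigenvalue, since eigenvalues are fixed points. Each $z_j$ is therefore an interior maximum point, and $\Psi'(z_j)=0$. There are $q+1=m-2$ of these points, so
$$\Psi^{m-2}(\rho)-\tilde c=O\big(|\rho-z_q|^{2^{m-2}}\big)\qquad(\rho\to z_q). \tag{10}$$
For $m=2$, the same formula holds with $z_q$ and $\tilde c$ both replaced by the stagnation point.

By Koenigs' theorem [10, §8], an analytic map near a fixed point with derivative $4$ is analytically conjugate to multiplication by $4$. Thus, for any neighbourhood of $\tilde c$, there is $\kappa_1>0$ such that points within $\kappa_14^{-N}$ of $\tilde c$ stay in that neighbourhood for $N$ steps.

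By (10), there is then an interval about $z_q$, of length $\kappa\,4^{-N/2^{m-2}}$, whose first $N$ iterates remain at a distance from $\Lambda$ bounded below independently of $N$. For all sufficiently small $\varepsilon$ this interval lies in $S_N$. ∎

The two test problems show that the order in Theorem 2(a), the power of $n$ in Theorem 2(b) and the decay rate in Theorem 3(a) cannot be improved. We do not claim that the constant $15$, the logarithmic factor in Theorem 2(b) or the prefactor in Theorem 3(a) is optimal. We also leave open whether a random $d$ alone, without the minimum step length, brings the shifts close to the spectrum in polynomially many iterations for every matrix.
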